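# Derivative-free nonlinear programming when almost half of the evaluations are false

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimization over a box under nonlinear equality constraints. The functions have Lipschitz gradients, but only their values are available, and an adversary may replace any evaluation by arbitrary numbers without notice. We give a deterministic method with the following property. If the upper density of the false evaluations is below 1/2, every limit point is stationary for the infeasibility, and every limit point at which the Mangasarian–Fromovitz condition holds is a KKT point. At feasible limit points a local error bound suffices. The threshold 1/2 is sharp. Given bounds on the problem constants, a budget of $2E+O(n\varepsilon^{-2})$ evaluations, at most $E$ of them false, yields an $\varepsilon$-critical point of the merit function. For deterministic methods in sufficiently high dimension we prove a lower bound of the same form. Only evaluations are counted, not arithmetic operations.

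## 1. Introduction

We study the problem

$$\min f(x)\quad\text{subject to}\quad x\in\Omega,\quad C(x)=0,\tag{1}$$

where $\Omega=\{x\in\mathbb R^n: L\le x\le U\}$, $L<U$, and the derivatives of $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^m$ cannot be computed. The values of such functions often come from a measurement or a simulation, which may fail without reporting it.

Arouxét, Echebest and Pilotta [1] adapted the Inexact Restoration (IR) method [2] to (1). They proved that, with exact values and successful restorations, a subsequence approaches a point that satisfies the Karush–Kuhn–Tucker (KKT) conditions whenever the Mangasarian–Fromovitz constraint qualification (MFCQ) holds there. Other derivative-free IR methods appear in [3–5]. With derivatives, IR is known to converge under much weaker constraint qualifications [6] and to have complexity $O(\varepsilon^{-2})$ [7]. The same order holds for exact penalty methods with bounded penalty parameter [8], and finite-difference methods for composite functions attain bounds of order $n\varepsilon^{-2}$ [9].

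Several kinds of inaccurate evaluation have been studied. In [10] the precision is controlled by the user. In [11] the models may be wrong with probability up to 1/2, but the function values are exact. In [12] the values may also be arbitrarily wrong, with a sufficiently small probability, and there are no constraints. In [13] the objective is stochastic and the equality constraints are deterministic. Adversarial errors of bounded total magnitude are considered in [14], for kernel bandits.

Here we restrict only the *number* of false evaluations. They may affect both $f$ and $C$, have any size, come in long bursts, and be chosen with full knowledge of the method. Under the smoothness assumptions of [1], we prove the following.

* **Complexity (Theorem 1).** Given bounds on the problem constants, $2E+O(n\varepsilon^{-2})$ evaluations, at most $E$ of them false, produce an $\varepsilon$-critical point of the merit function.
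* **Convergence (Theorem 2).** If the false evaluations have upper density below 1/2, then *every* limit point satisfying MFCQ is a KKT point. At feasible points, MFCQ can be weakened to a local error bound. After $N$ evaluations, the stationarity measure of [1] is $O(N^{-1/2})$ up to a factor that grows as slowly as desired. No constants need be known, and no hypothesis on restoration or poisedness is made.
* **Optimality (Theorems 3 and 4).** The threshold 1/2 cannot be raised. In high dimension, deterministic methods need $2E+\Omega((n-m)\varepsilon^{-2})$ evaluations.

To our knowledge, these are the first such guarantees for (1) under adversarial errors. We do not claim the orders for $E=0$ as new; see [8,9] and the recent lower bounds [15,16].

Some of our tools come from the theory of searching with lies [17]. Backtracking on a tree, with repeated confirmation of a leaf, is used in [18,19]. Cancelling an error at the price of one correct symbol is the idea of the rubber method for feedback codes [20]. We form models by consensus, as in [21], on sample points akin to erasure-robust frames [22]. A direct combination of these tools does not give the term $2E$. A model needs $n+1$ values, one false value can spoil it, and a wrong model can agree with many true values. The main new ingredient is a way of organizing and counting the answers (Algorithm 1 and Lemma 4) under which these losses do not accumulate.

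Section 2 recalls the result of [1]. Section 3 presents the method, Section 4 its convergence, and Section 5 the lower bounds. Conclusions are drawn in Section 6.

**Notation.** $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. $P_S$ is the projection onto $S$, and $N_\Omega(x)$ is the normal cone. $\mathcal F$ is the feasible set of (1), $D$ is the diameter of $\Omega$, and $G=\max_\Omega\|\nabla f\|$.

## 2. Inexact Restoration methods

Let $h(x)=\|C(x)\|$. An IR iteration from $x$ first seeks $y\in\Omega$ with $\|y-x\|\le\beta h(x)$ and $h(y)\le\alpha h(x)$, where $\alpha<1$. It then reduces $f$ on a linearization of the constraints at $y$. Progress is judged by the merit function $\theta f+(1-\theta)h$, which we rescale as

$$\psi(x)=f(x)+\sigma h(x),\qquad\sigma>0.$$

Stationarity is measured by

$$d_c(x)=P_{T(x)}(x-\nabla f(x))-x,\qquad T(x)=\{y\in\Omega: C'(x)(y-x)=0\}.$$

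We say that MFCQ holds at $x\in\Omega$, feasible or not, if $C'(x)$ has full row rank and its kernel contains a vector pointing strictly inside all active bounds. Multiplying by that vector shows that

$$-C'(x)^T\lambda\in N_\Omega(x)\ \Longrightarrow\ \lambda=0.\tag{2}$$

At a feasible point $\bar x$, MFCQ implies the local error bound [23]: for some $\kappa>0$,

$$\operatorname{dist}(x,\mathcal F)\le\kappa h(x)\quad\text{for all }x\in\Omega\text{ near }\bar x.\tag{3}$$

The converse fails, for instance when a constraint is repeated.

The main result of [1, Theorems 6–8] assumes (A1)–(A3) below, exact evaluations, uniformly poised interpolation sets, vanishing Jacobian errors, and that restoration never fails. It provides a feasible limit point which is a KKT point if it satisfies MFCQ.

We keep the merit function, the measure $d_c$ and the use of linear models. Our algorithm is otherwise different. The two phases are merged in one convex subproblem, as in [8], and every step can be undone later.

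## 3. A method without derivatives for unreliable evaluations

### 3.1. General hypotheses and basic results

We assume throughout:

**(A1)** The box $\Omega$ is compact.

**(A2)** $C'$ is Lipschitz on $\Omega$ with constant $L_1$.

**(A3)** $\nabla f$ is Lipschitz on $\Omega$ with constant $L_2$.

Write $H=(f,C)$, and let $J_x(y)=H(x)+H'(x)(y-x)$. For $(a,c)\in\mathbb R\times\mathbb R^m$, put

$$|(a,c)|=|a|+\sigma\|c\|,\qquad \Psi(a,c)=a+\sigma\|c\|.$$

Then $\psi=\Psi\circ H$, and $\Psi$ is convex and 1-Lipschitz for the norm $|\cdot|$. The criticality measure $\chi\ge0$ of the merit function is defined by

$$\tfrac12\chi(x)^2=\max_{y\in\Omega}\left\{\psi(x)-\Psi(J_x(y))-\tfrac12\|y-x\|^2\right\}.\tag{4}$$

We call $x$ *$\varepsilon$-critical* if $\chi(x)\le\varepsilon$. The first lemma relates this notion to the IR measures.

**Lemma 1.** *Let $x\in\Omega$.*

(i) *$\|d_c(x)\|\le\chi(x)$.*

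(ii) *Suppose that some $y\in\Omega$ satisfies the linearized restoration conditions $\|y-x\|\le\beta h(x)$ and $\|C(x)+C'(x)(y-x)\|\le\alpha h(x)$, with $\alpha<1$ and $\beta>0$. If $\sigma(1-\alpha)\ge\beta(G+1)$ and $\chi(x)<1$, then $h(x)\le\chi(x)^2/\beta$.*

**Proof.** For (i), insert $x+d_c(x)$ in (4) and use the projection inequality $-\nabla f(x)^Td_c(x)\ge\|d_c(x)\|^2$.

For (ii), assume $h=h(x)>0$ and insert $x+s(y-x)$ with $s=\min\{1,1/(\beta h)\}$. By convexity,

$$\tfrac12\chi(x)^2\ge sh\,[\sigma(1-\alpha)-\beta G-\beta/2]\ge\tfrac12\min\{\beta h,1\}.\qquad\square$$

The next lemma replaces the poisedness assumption. For a budget $N$, set

$$q=2n+2,\qquad K=800(n+1)^4N^2.$$

**Lemma 2.** *There exist $\xi_1,\dots,\xi_N\in[0,1]^n$ with the following property. If an affine map $\Phi$ from $\mathbb R^n$ to a normed space satisfies $|\Phi(\xi_t)|\le e$ for $q$ distinct indices $t$, then*

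$$|\Phi(u)|\le\frac{Ke}{n+1}\sqrt{1+\|u\|^2}\quad\text{for all }u\in\mathbb R^n.$$

**Proof.** Put $p=n+1$ and $K_0=K/p$. By scaling and composing with functionals of norm one, it suffices to ensure that no unit vector $(a,g)\in\mathbb R^p$ satisfies $|a+g^T\xi_t|\le1/K_0$ at $q$ indices.

Choose the $\xi_t$ independently and uniformly, and let $r=2\sqrt p/K_0<1/2$. For a fixed unit vector,

$$\Pr(|a+g^T\xi_t|\le r)\le8nr.$$

Indeed, if some $|g_i|\ge1/(4n)$, this follows by conditioning on the other coordinates. Otherwise $|a|>3/4$ and $|g^T\xi_t|<1/4$, so the probability is zero.

The unit sphere has a $(1/K_0)$-net with at most $(3K_0)^p$ points. If an offending vector exists, some net point satisfies $|a+g^T\xi_t|\le r$ at $q=2p$ indices. The probability of this is at most

$$(3K_0)^pN^{2p}(8nr)^{2p}\le(768p^3N^2/K_0)^p<1.\qquad\square$$

We fix such points once for each pair $(n,N)$. They do not depend on the problem.

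### 3.2. The algorithms

The basic algorithm receives $x^0\in\Omega$, a budget $N$, positive numbers $\varepsilon,\sigma,\Lambda,\Gamma$, and a number $V$. Its analysis will require

$$\Lambda\ge\max\{1,L_2+\sigma L_1\},\qquad\Gamma\ge\max_\Omega(\|\nabla f\|+\sigma\|C'\|),\qquad V\ge\psi(x^0).\tag{5}$$

Define

$$\gamma=\frac{\varepsilon^2}{5\Lambda},\quad\eta=\frac\gamma N,\quad
\tau=\min\left\{\min_i\frac{U_i-L_i}2,\ \frac{\eta}{8(\Gamma\sqrt n+4K^2\Lambda nD)}\right\},\quad\delta=\frac{\Lambda n\tau^2}2,\tag{6}$$

where $U_i-L_i$ are the side lengths of $\Omega$. For $x\in\Omega$, choose a diagonal sign matrix $\Sigma_x$ such that the cube $Q_x=x+\tau\Sigma_x[0,1]^n$ lies in $\Omega$.

**Definition 1.** An evaluation at $y$ returns an *answer* $w\in\mathbb R^{1+m}$. The answer is *true* if $|w-H(y)|\le\delta$, and *false* otherwise. In particular, exact answers are true. The algorithm is never told which case occurs.

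**Definition 2.** Fix $x\in\Omega$. A set of $2q$ pairs $(y,w)$ with $y\in Q_x$ is a *consensus set* if some affine map $J$ satisfies

$$|J(y)-w|\le2\delta\ \text{ for these pairs},\qquad\max_{y\in Q_x}|J(y)-J(x)|\le\eta/8.\tag{7}$$

We call $J$ a *model* and the pairs its *founders*. A model *fits* a pair $(y,w)$ if $|J(y)-w|\le6K\delta$. The trial point and predicted reduction of an affine map $J$ are

$$z(J)=\arg\min_{z\in\Omega}\left\{\Psi(J(z))+\tfrac\Lambda2\|z-x\|^2\right\},$$

$$\operatorname{Pred}(J)=\Psi(J(x))-\Psi(J(z(J)))-\tfrac\Lambda2\|z(J)-x\|^2.$$

The algorithm maintains a stack of *nodes*. A node has a point $x$, a depth $j$, two counters $b$ and $v$, a pool of pairs, and a list of models. In a new node, both counters are zero and the pool and list are empty. A *root* is a node with point $x^0$ and depth 0.

**Algorithm 1 (fixed budget).** Start with a root. For $t=1,\dots,N$, perform the following steps at the top node.

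**Step I: Evaluation.** Obtain the answer $w_t$ at $y_t=x+\tau\Sigma_x\xi_t$.

**Step II: Classification.**

* If $\Psi(w_t)>V-j\gamma+t\eta$, the answer is a *rejection*.
* Otherwise, if no model in the list fits $(y_t,w_t)$, it is a *sample*.
* Otherwise, assign it to the first model $J$ that fits it. It is a *vote* if $\operatorname{Pred}(J)\le\gamma+t\eta$, and a *move* if not.

**Step III: Update.**

* *Sample.* Increase $b$ by one and add the pair to the pool. If the pool now contains a consensus set, remove one such set and append a corresponding model to the list.
* *Vote.* Increase $v$ by one.
* *Move or rejection, with $v>0$.* Decrease $v$ by one. We say that the latest uncancelled vote is cancelled.
* *Move, with $v=0$.* Push a new child node with point $z(J)$ and depth $j+1$.
* *Rejection, with $v=0$.* Decrease $b$ by one. If $b<0$, delete the node. If this empties the stack, create a new root.

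After $N$ evaluations, return the point of the top node.

The second algorithm needs no problem constants.

**Algorithm 2.** Choose $x^0\in\Omega$ and integers $\omega_k\to\infty$ with $\omega_1=2$ and $\omega_k\le\omega_{k+1}\le\omega_k+1$. Let $N_1=1$, $S_k=N_1+\dots+N_k$ and $N_{k+1}=\omega_{k+1}S_k$. For $k=1,2,\dots$, let $x^k$ be the output of Algorithm 1 started at $x^{k-1}$ with

$$N=N_k,\qquad\sigma=\omega_k,\qquad\Lambda=\Gamma=V=\omega_k^2,\qquad\varepsilon=\varepsilon_k:=(\omega_k^5/N_k)^{1/2}.$$

**Remark 1.** Both algorithms are well defined for arbitrary answers, and they evaluate only in $\Omega$. The point $z(J)$ solves a strongly convex problem. The consensus test consists of finitely many convex feasibility problems, although their number can be exponential in $n$.

The terms $t\eta$ in Step II prevent true answers from oscillating around a threshold, as the next lemma shows. Call a model at a node with point $x$ *accurate* if $\max_\Omega|J-J_x|\le\eta/8$.

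**Lemma 3.** *Assume (5). The answers and models of any one node, with point $x$, have these properties.*

(i) *Any $2q$ true samples form a consensus set. A model with at least $q$ true founders fits every true answer. A model that fits $q$ true answers is accurate.*

(ii) *No true rejection comes after a true answer that is not a rejection. No true rejection comes after a founder of a model that fits some true answer.*

(iii) *If a vote is assigned to an accurate model, then $\chi(x)\le\varepsilon$, and no later move is assigned to an accurate model.*

(iv) *If the node is a root, or was created by a true move assigned to an accurate model, it receives no true rejection.*

**Proof.** By (A2), (A3) and (5),

$$|H(y)-J_x(y)|\le\tfrac\Lambda2\|y-x\|^2\quad(y\in\Omega).\tag{8}$$

Together with (6), this shows that every true pair $(y,w)$ of the node satisfies

$$|w-J_x(y)|\le2\delta,\qquad|w-H(x)|\le\delta+\Gamma\sqrt n\,\tau\le\eta/8.\tag{9}$$

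Also $8K\delta\le8K^2\delta D/\tau\le\eta/8$. By Lemma 2, an affine map bounded by $e$ at $q$ evaluation points of the node is bounded by $Ke$ on $Q_x$ and by $KeD/\tau$ on $\Omega$.

(i) The map $J_x$ satisfies (7) for true pairs. If $J$ has $q$ true founders, then $|J-J_x|\le4\delta$ at their points, so $|J-J_x|\le4K\delta$ on $Q_x$. By (9), $J$ fits every true answer. If $J$ fits $q$ true answers, then $|J-J_x|\le8K\delta$ at their points. Hence $|J-J_x|\le8K^2\delta D/\tau\le\eta/8$ on $\Omega$.

(ii) Let $w_s$ not be a rejection, and let $w_t$, $t>s$, be a true rejection. Then $|w_t-w_s|\ge\Psi(w_t)-\Psi(w_s)>\eta$. If $w_s$ were true, (9) would give $|w_t-w_s|\le\eta/4$. If $w_s$ were a founder of a model fitting a true answer $w$, then (7) and (9) would give

$$|w_t-w_s|\le|w_t-w|+|w-w_s|\le\eta/4+(6K\delta+\eta/4+2\delta)<\eta.$$

(iii) For accurate $J$, we have $|\operatorname{Pred}(J)-\operatorname{Pred}(J_x)|\le\eta/4$. A vote therefore implies $\operatorname{Pred}(J_x)\le9\gamma/4$. Let $y$ attain the maximum in (4). Testing $x+(y-x)/\Lambda$ and using convexity gives $\operatorname{Pred}(J_x)\ge\chi(x)^2/(2\Lambda)$. Thus $\chi(x)^2\le9\Lambda\gamma/2<\varepsilon^2$.

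The predicted reductions of two accurate models differ by at most $\eta/2$. A vote followed by a move requires a difference greater than $\eta$.

(iv) For a root, use (9) and $V\ge\psi(x^0)$. Otherwise, let the parent have point $x'$ and depth $j$, and let $x=z(J)$ be created at time $t$. The move was true and was not a rejection, so $\psi(x')\le V-j\gamma+t\eta+\eta/8$. By (8), accuracy and $\operatorname{Pred}(J)>\gamma+t\eta$,

$$\psi(x)\le\psi(x')-\operatorname{Pred}(J)+\eta/4\le V-(j+1)\gamma+3\eta/8.$$

By (9), each true answer $w$ at the child has $\Psi(w)\le V-(j+1)\gamma+\eta/2$, so it is not a rejection. $\square$

## 4. Convergence results

### 4.1. The cost of false answers

Give weight $+1$ to each true answer and $-1$ to each false one. A run of Algorithm 1 with $E$ false answers has total weight $N-2E$. We show that this weight is small whenever the output is not $\varepsilon$-critical.

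Call a node *live* if it is on the final stack. Each node $\nu$ has a *period*, which starts just after its creation. For a deleted node, the period ends with the answer that deletes it. For the final top node, it ends at time $N$. For any other live node, it ends just before the move that creates its live child. Let $W(\nu)$ be the total weight of the answers in the period, including those received at descendants.

**Lemma 4.** *Assume (5), and suppose that the output is not $\varepsilon$-critical.*

(i) *If $\nu$ is deleted by a true answer, then $W(\nu)\le1$.*

(ii) *If $\nu$ is deleted by a false answer, then $W(\nu)\le-1$.*

(iii) *If $\nu$ is live, then $W(\nu)\le2q$. If it also received no true sample, then $W(\nu)\le0$.*

**Proof.** We treat the deleted nodes in order of deletion, and then the live nodes. Thus (i) and (ii) may be assumed for the deleted children of $\nu$.

Let $p_+$ and $p_-$ count the true and false samples at $\nu$. Let $r_+$ and $r_-$ count the true and false rejections that decrease its counter $b$. A *stray* is a true vote or true move at $\nu$ assigned to an inaccurate model. Let $X$ be the number of strays.

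*Step 1: a bound on $W(\nu)$.* The answers of the period not counted by $p_\pm,r_\pm$ fall into groups of three kinds.

* A vote and the answer that cancels it. Their weight is positive only if both are true. In that case the second is a move by Lemma 3(ii), and one of the two is a stray by Lemma 3(iii).
* A move and the period of the deleted child it creates. If the move is false, the weight is at most $-1+1=0$. If it is true and its model is accurate, the child is deleted by a false answer, by Lemma 3(iv), and the weight is at most $1-1=0$. Otherwise the move is a stray and the weight is at most 2.
* An uncancelled vote. This occurs only at the final top node, since both pushing and deletion require $v=0$. If such a vote is true, it is a stray, by Lemma 3(iii) and the hypothesis on the output.

Each group of positive weight contains a stray and has weight at most 2. Therefore

$$W(\nu)\le p_+-p_-+r_+-r_-+2X.\tag{10}$$

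If $\nu$ is deleted, its counter $b$ ends at $-1$, so

$$r_++r_-=p_++p_-+1.\tag{11}$$

If the deleting answer is true, Lemma 3(ii) gives $p_+=X=0$. Then (10) and (11) prove (i).

*Step 2: a lower bound on $p_-$.* Suppose now that $\nu$ is not deleted by a true answer. We claim that

$$p_-\ge r_++2X+\max\{0,p_+-2q\}.\tag{12}$$

Call a sample *early* if it precedes some true rejection at $\nu$. Early samples are false by Lemma 3(ii). There are at least $r_+$ of them, since $b\ge0$ just after the last true rejection, if there is one.

For a model $J$ of $\nu$, let $i_J$ count its true founders and $X_J$ its strays. Let $\mathcal M$ be the set of models with

$$0<i_J+X_J<q.$$

A model fits its founders and its strays, and an inaccurate model fits fewer than $q$ true answers. Hence every stray is assigned to a model in $\mathcal M$.

Each $J\in\mathcal M$ fits a true answer, so none of its founders is early, by Lemma 3(ii). It has $2q-i_J\ge i_J+2X_J$ false founders. Different models have disjoint sets of founders, and so

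$$p_-\ge r_++2X+\sum_{J\in\mathcal M}i_J.$$

It remains to show that at most $2q$ true samples are not founders of models in $\mathcal M$. Each such sample either stays in the pool or is a founder of a model with $i_J\ge q$.

After each update, the pool contains no consensus set. This follows by induction, because a new consensus set must contain the newest sample, which is then removed. By Lemma 3(i), the pool therefore never holds more than $2q$ true samples.

If no model has $i_J\ge q$, we are done. Otherwise, the first such model fits every true answer, so no true sample arrives after it is formed. All the samples in question were thus in the pool at that moment. This proves (12).

*Step 3: conclusion.* If $\nu$ is deleted by a false answer, (10)–(12) give

$$W(\nu)\le2(r_+-p_-)-1+2X\le-1.$$

If $\nu$ is live, (10) and (12) give $W(\nu)\le\min\{p_+,2q\}$. $\square$

**Theorem 1.** *Assume (A1)–(A3) and (5), and put $\Delta=V-\min_\Omega\psi$. Suppose that at most $E$ of the $N$ answers given to Algorithm 1 are false, and that*

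$$N>2E+B,\qquad B=(4n+5)\left(\frac{5\Lambda\Delta}{\varepsilon^2}+3\right).$$

*Then its output $x$ satisfies $\|d_c(x)\|\le\chi(x)\le\varepsilon$.*

**Proof.** Suppose $\chi(x)>\varepsilon$. The run splits into the periods of the deleted roots, the periods of the live nodes, and the moves that create live nodes. Deleted roots have negative weight, by Lemmas 3(iv) and 4(ii).

Group each live node with the move that creates its live child, if any. By Lemma 4(iii), the group has weight at most $2q+1=4n+5$. Its weight is nonpositive unless the node received a true answer that was not a rejection. In that case (9) shows that its depth $j$ satisfies

$$\min_\Omega\psi\le V-j\gamma+N\eta+\eta/8,$$

so $j\le\Delta/\gamma+9/8$. Live nodes have distinct depths, so at most $\Delta/\gamma+3$ groups have positive weight. It follows that $N-2E\le B$, a contradiction. Lemma 1(i) completes the proof. $\square$

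Algorithm 1 uses neither $E$ nor $\Delta$. Under the conditions of Lemma 1(ii), its output also satisfies $h(x)\le\varepsilon^2/\beta$.

### 4.2. Convergence to feasibility and optimality

Let $E_N$ be the number of false answers among the first $N$ evaluations of Algorithm 2.

**Theorem 2.** *Assume (A1)–(A3) and $\limsup_{N\to\infty}E_N/N<1/2$. Let $\{x^k\}$ be generated by Algorithm 2, and let $\bar x$ be any of its limit points.*

(i) *For all large $N$, the latest iterate $x^k$ available after $N$ evaluations satisfies*

$$\|d_c(x^k)\|\le2\omega_k^3/\sqrt N,\qquad\omega_k\le2+\log_3N.$$

(ii) *The point $\bar x$ is stationary for the minimization of $h^2$ over $\Omega$.*

(iii) *If $\bar x$ is feasible and satisfies the error bound (3), it is a KKT point of (1).*

(iv) *If MFCQ holds at $\bar x$, it is feasible and is a KKT point of (1).*

**Proof.** (i) For large $k$, the parameters of the $k$th call satisfy (5), and $\Delta\le2\omega_k^2$. The quantity $B$ of Theorem 1 is then at most

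$$(4n+5)(10N_k/\omega_k+3)=o(N_k).$$

Choose $\rho<1/2$ with $E_N\le\rho N$ for large $N$. The $k$th call receives at most $\rho S_k=\rho(1+1/\omega_k)N_k$ false answers. Theorem 1 thus applies for all large $k$ and gives

$$\chi(x^k)\le\varepsilon_k\qquad(\text{with }\sigma=\omega_k).\tag{13}$$

If $S_k\le N<S_{k+1}$, then $N\le3\omega_kN_k$, so $\varepsilon_k^2\le3\omega_k^6/N$. Moreover, $S_k\ge3^{k-1}$ and $\omega_k\le k+1$. This proves (i), and also shows that $\omega_k\varepsilon_k\to0$.

From now on, $k$ runs through a subsequence with $x^k\to\bar x$.

(ii) By (4) and (13), every $y\in\Omega$ satisfies

$$h(x^k)-\|C(x^k)+C'(x^k)(y-x^k)\|\le\frac{\varepsilon_k^2/2+GD+D^2/2}{\omega_k}\to0.$$

Hence $\bar x$ minimizes $y\mapsto\|C(\bar x)+C'(\bar x)(y-\bar x)\|^2$ over $\Omega$. This means that

$$-C'(\bar x)^TC(\bar x)\in N_\Omega(\bar x).\tag{14}$$

(iii) We pass to a nearby proximal point, a standard device in composite optimization [24]. Let

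$$\varphi_k(y)=f(y)+\omega_k^2\|y-x^k\|^2,$$

let $\hat x^k$ minimize $\varphi_k+\omega_kh$ over $\Omega$, and put $r_k=\|\hat x^k-x^k\|$. By (8), (4) and (13),

$$\psi(x^k)\ge\Psi(J_{x^k}(\hat x^k))+\tfrac12\omega_k^2r_k^2\ge\psi(x^k)-\tfrac12\varepsilon_k^2+\tfrac12(\omega_k^2-1)r_k^2.$$

Thus $\omega_k^2r_k\to0$. Consequently $\hat x^k\to\bar x$ and $\nabla\varphi_k(\hat x^k)\to\nabla f(\bar x)$.

For large $k$, the point $\hat x^k$ is feasible. Otherwise, put $h_k=h(\hat x^k)>0$ and use (3) to choose $y\in\mathcal F$ with $\|y-\hat x^k\|\le\kappa h_k$. By (A2),

$$\|C(\hat x^k)+C'(\hat x^k)(y-\hat x^k)\|\le L_1\kappa^2h_k^2/2\le h_k/2.$$

The derivative of $\varphi_k+\omega_kh$ at $\hat x^k$ along $y-\hat x^k$ is then at most $(G+1)\kappa h_k-\omega_kh_k/2<0$, contradicting minimality.

So $\hat x^k$ minimizes $\varphi_k$ on $\mathcal F$. In a neighborhood of $\hat x^k$, the function $\varphi_k$ is Lipschitz with constant $G+2$. If $y\in\Omega$ is close enough to $\hat x^k$ and $y'$ is a nearest feasible point, (3) gives

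$$\varphi_k(y)+(G+2)\kappa h(y)\ge\varphi_k(y')\ge\varphi_k(\hat x^k).$$

Hence $\hat x^k$ is a local minimizer of $\varphi_k+(G+2)\kappa h$ on $\Omega$. The first-order condition yields $\lambda_k$ with

$$\|\lambda_k\|\le(G+2)\kappa,\qquad-\nabla\varphi_k(\hat x^k)-C'(\hat x^k)^T\lambda_k\in N_\Omega(\hat x^k).$$

The multipliers are bounded and the graph of $N_\Omega$ is closed. Passing to a further subsequence gives the KKT conditions at $\bar x$.

(iv) By (2) and (14), $C(\bar x)=0$. Then (3) holds, and (iii) applies. $\square$

Random failures are a special case. No independence or moment condition is needed.

**Corollary 1.** *Assume (A1)–(A3). Suppose that each answer is false with conditional probability at most $\rho<1/2$, given the past. Then the conclusions of Theorem 2 hold almost surely. If (5) holds and $N\ge2B/(1-2\rho)$, Algorithm 1 returns an $\varepsilon$-critical point with probability at least $1-\exp(-(1-2\rho)^2N/8)$.*

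**Proof.** For either algorithm, the Azuma–Hoeffding inequality gives

$$\Pr\left(N-2E_N\le(1-2\rho)N/2\right)\le\exp(-(1-2\rho)^2N/8).$$

The Borel–Cantelli lemma and Theorem 2 give the first assertion, and Theorem 1 gives the second. $\square$

## 5. Lower bounds

In this section $m<n$, the box is centered at 0, and $C(x)$ consists of the last $m$ coordinates of $x$. MFCQ then holds at all feasible points, and $h^2$ has no infeasible stationary point.

**Theorem 3.** *No method, even a randomized one, can ensure with probability greater than 1/2 that all its limit points are KKT points, for every linear objective and all answers with $E_N\le\lceil N/2\rceil$ for every $N$.*

**Proof.** Answer the odd evaluations according to $f(x)=x_1$ and the even ones according to $f(x)=-x_1$. The bound on $E_N$ holds for both problems, and the iterates have the same distribution in both. The two KKT sets are disjoint. $\square$

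The next theorem shows that the two terms in Theorem 1 must be added. Its chain function is a variant of the one in [25].

**Theorem 4.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $\Delta,\varepsilon>0$, $T=\lfloor c_0\Delta/\varepsilon^2\rfloor\ge1$ and $d=n-m-1\ge2$, and suppose $d/\log d\ge c_1T$. Then there is a box $\Omega$ such that, for every integer $E\ge0$, each deterministic method using fewer than*

$$2E+T\lfloor d/4\rfloor$$

*evaluations returns a point with $\|d_c(x)\|>\varepsilon$ in some run with at most $E$ inexact answers. The objective of that run has a 1-Lipschitz gradient and satisfies $f(0)=0$ and $f\ge-\Delta$ on $\Omega$.*

**Proof.** *Step 1: the functions.* Let $s$ be smooth and nondecreasing, with $s=0$ on $(-\infty,1/2]$ and $s=1$ on $[1,\infty)$. For orthonormal $u_1,\dots,u_T\in\mathbb R^d$ and $R\ge\sqrt T$, put

$$F(z)=-\sum_{i=1}^Ts(z_{i-1})(2+\arctan z_i),\qquad z_0=1,$$

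$$g(y)=\left(1-s\left(\frac{\|y\|}{2R}\right)\right)F(u_1^Ty,\dots,u_T^Ty).$$

We have $-4T\le F\le0$. The first and second partial derivatives of $F$ are bounded by an absolute constant, and its Hessian is tridiagonal. Hence $\|\nabla g\|\le c\sqrt T$ and $\|\nabla^2g\|\le c$, for an absolute constant $c$. Also $g=0$ for $\|y\|\ge2R$. Fix $R=4(c+1)\sqrt T$.

Write $x=(r,y,v)\in\mathbb R\times\mathbb R^d\times\mathbb R^m$, and consider on $[-3R,3R]^n$ the two objectives

$$f_\pm(x)=\mp r+s(\pm r/R)\,g(y)+\|y\|^2/8.$$

They vanish at 0. For an absolute constant $\ell\ge1$, they are bounded below by $-\ell T$ and have $\ell$-Lipschitz gradients.

*Step 2: the residual.* We claim that

$$\|y\|>2R\ \text{ or }\ u_T^Ty<1\quad\Longrightarrow\quad\|d_c(x)\|\ge1/4.\tag{15}$$

By symmetry, consider $f_+$. The vector $d_c$ is the projected gradient step in the variables $(r,y)$. Since $g\le0$, we have $\partial_rf_+\le-1$, which proves the claim for $r<R$.

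For $r\ge R$, we have $\nabla_yf_+=\nabla g+y/4$. If $\|y\|>2R$, the $y$-component of $d_c$ is $-y/4$, and the claim holds. If $\|y\|\le2R$, then $y$ is at distance at least $R$ from its bounds, so it suffices to show $\|\nabla_yf_+\|\ge1/4$.

For $\|y\|\ge R$, this norm is at least $R/4-c\sqrt T\ge1$. For $\|y\|<R$, let $j$ be the first index with $z_j=u_j^Ty<1$. Then $s(z_{j-1})=1$, and

$$u_j^T\nabla_yf_+\le-\frac1{1+z_j^2}+\frac{z_j}4\le-\frac14.$$

This proves (15).

*Step 3: the answers.* By adding evaluations and treating the output as a last query, we may assume that there are exactly $2E+T\lfloor d/4\rfloor$ queries. Constraint values are always reported exactly.

For the first $2E$ queries, report the objective value $|r|+\|y\|^2/8$. Whatever the $u_i$ are, this is exact for $f_+$ when $r\le0$ and for $f_-$ when $r\ge0$. For one of the two signs, therefore, at most $E$ of these answers are inexact. Fix that sign.

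Divide the remaining queries into $T$ batches of size $\lfloor d/4\rfloor$. In batch $j$, answer with the argument of $F$ replaced by $(u_1^Ty,\dots,u_{j-1}^Ty,0,\dots,0)$. After the batch, choose a unit vector $u_j$ such that:

* it is orthogonal to $u_1,\dots,u_{j-1}$ and to every $y$ of batch $j$;
* $|u_j^Ty|\le1/2$ for every $y$ of an earlier batch with $\|y\|\le2R$.

For large $c_1$, the first requirement leaves a subspace of dimension at least $d/2$. By the spherical cap bound, a uniform unit vector in this subspace violates a given inequality of the second requirement with probability at most $2\exp(-d/(64R^2))$. There are at most $d^2$ inequalities, so $u_j$ exists when $c_1$ is large enough.

A query of batch $j$ with $\|y\|\le2R$ has $u_j^Ty=0$ and $|u_i^Ty|\le1/2$ for $i>j$. The terms of $F$ with index greater than $j$ vanish there, so the answer was exact. Answers with $\|y\|>2R$ are exact because $g=0$. The output satisfies the hypothesis of (15). Since the method is deterministic, these answers form a valid run on the final objective.

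*Step 4: scaling.* Let $a=8\ell\varepsilon$. Replace $f_\pm$ by $(a^2/\ell)f_\pm(x/a)$ and dilate the box by $a$. The gradient becomes 1-Lipschitz, and the objective is at least $-64\ell^2T\varepsilon^2\ge-\Delta$ for $c_0=1/(64\ell^2)$.

For a box $S$, $x\in S$ and $0<\theta\le1$, we have $\|P_S(x-\theta w)-x\|\ge\theta\|P_S(x-w)-x\|$. The residual of the output is therefore at least $a/(4\ell)=2\varepsilon$. $\square$

**Corollary 2.** *In the setting of Theorem 4, let $m\le n/2$ and $\varepsilon<1$. Consider all objectives with 1-Lipschitz gradient, $f(0)=0$ and $f\ge-\Delta$ on $\Omega$. The least budget with which a deterministic method guarantees $\|d_c(x)\|\le\varepsilon$ and $h(x)\le\varepsilon$ against $E$ inexact answers is*

$$2E+\Theta(n\Delta/\varepsilon^2),$$

*with absolute implied constants.*

**Proof.** The lower bound is Theorem 4. Since 0 is interior to $\Omega$, the gradients in this class have a common bound $G_0$. Apply Theorem 1 with $x^0=0$, $\Lambda=1$, $V=0$, $\sigma=G_0+1$ and $\Gamma=G_0+\sigma$. Then apply Lemma 1(ii) with $\alpha=0$ and $\beta=1$. $\square$

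## 6. Conclusions

The KKT conclusion of [1] can be obtained at every limit point, under a weaker constraint qualification and with a rate, even when any fraction below one half of the evaluations is chosen by an adversary. When bounds on the problem constants are known, each false evaluation adds two evaluations to the required budget. For deterministic methods in high dimension, both this factor and the order of the remaining term are optimal.

The results concern evaluation counts, and we report no numerical experiments. The consensus search may be expensive. The radius $\tau$ and the tolerance $\delta$, although polynomially small, are too conservative for floating-point work. It remains open whether the factor 2 can be kept with an inexpensive consensus test, or without prior bounds on the problem constants.

## References

[1] M.B. Arouxét, N.E. Echebest, E.A. Pilotta, Inexact Restoration method for nonlinear optimization without derivatives, J. Comput. Appl. Math. 290 (2015).

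[2] J.M. Martínez, E.A. Pilotta, Inexact-restoration algorithm for constrained optimization, J. Optim. Theory Appl. 104 (2000).

[3] L.F. Bueno, A. Friedlander, J.M. Martínez, F.N.C. Sobral, Inexact Restoration method for derivative-free optimization with smooth constraints, SIAM J. Optim. 23 (2013).

[4] N. Echebest, M.L. Schuverdt, R.P. Vignau, An inexact restoration derivative-free filter method for nonlinear programming, Comput. Appl. Math. 36 (2017).

[5] P.S. Ferreira, E.W. Karas, M. Sachine, F.N.C. Sobral, Global convergence of a derivative-free inexact restoration filter algorithm for nonlinear programming, Optimization 66 (2017).

[6] R. Andreani, A. Ramos, L.D. Secchin, Improving the global convergence of Inexact Restoration methods for constrained optimization problems, SIAM J. Optim. 34 (2024).

[7] L.F. Bueno, J.M. Martínez, On the complexity of an inexact restoration method for constrained optimization, SIAM J. Optim. 30 (2020).

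[8] C. Cartis, N.I.M. Gould, Ph.L. Toint, On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming, SIAM J. Optim. 21 (2011).

[9] D. Davar, G.N. Grapiglia, TRFD: a derivative-free trust-region method based on finite differences for composite nonsmooth optimization, preprint (2024).

[10] E.G. Birgin, N. Krejić, J.M. Martínez, Inexact restoration for derivative-free expensive function minimization and applications, J. Comput. Appl. Math. 410 (2022).

[11] A.S. Bandeira, K. Scheinberg, L.N. Vicente, Convergence of trust-region methods based on probabilistic models, SIAM J. Optim. 24 (2014).

[12] R. Chen, M. Menickelly, K. Scheinberg, Stochastic optimization using a trust-region method and random models, Math. Program. 169 (2018).

[13] N. Felice, S. Shashaani, L. Roberts, Adaptive sampling trust region optimization for derivative-free stochastic functions and deterministic equality constraints, arXiv:2608.15894 (2026).

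[14] I. Bogunovic, A. Krause, J. Scarlett, Corruption-tolerant Gaussian process bandit optimization, Proc. AISTATS (2020).

[15] Y. Xia, X.-T. Yuan, On global joint lower bounds in zeroth-order nonconvex optimization, arXiv:2610.19652 (2026).

[16] Y. Peng, Z. Tang, W. Jia, Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace, arXiv:2610.27550 (2026).

[17] A. Pelc, Searching games with errors: fifty years of coping with liars, Theoret. Comput. Sci. 270 (2002).

[18] J.A. Aslam, A. Dhagat, Searching in the presence of linearly bounded errors, Proc. STOC (1991).

[19] U. Feige, P. Raghavan, D. Peleg, E. Upfal, Computing with noisy information, SIAM J. Comput. 23 (1994).

[20] R. Ahlswede, C. Deppe, V. Lebedev, Non-binary error correcting codes with noiseless feedback, localized errors, or both, Proc. IEEE ISIT (2006).

[21] M.A. Fischler, R.C. Bolles, Random sample consensus, Comm. ACM 24 (1981).

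[22] M. Fickus, D.G. Mixon, Numerically erasure-robust frames, Linear Algebra Appl. 437 (2012).

[23] S.M. Robinson, Stability theory for systems of inequalities, Part II: differentiable nonlinear systems, SIAM J. Numer. Anal. 13 (1976).

[24] D. Drusvyatskiy, C. Paquette, Efficiency of minimizing compositions of convex functions and smooth maps, Math. Program. 178 (2019).

[25] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, Math. Program. 184 (2020).
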